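# Reconstructing an Autoregressive Hypergraph from Its Pairwise Contacts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group interactions are often recorded only as contacts between pairs, and hyperedges are then inferred from cliques. For one random $K$-uniform hypergraph on $p$ nodes with average degree $p^\delta$, reconstruction from pairs is known to fail once $\delta>(K-1)/(K+1)$. We determine how much further the persistence of an AR(1) hypergraph allows one to go. If hyperedges live for about $p^\gamma$ steps, the threshold rises by $\gamma$ when the past is observed and by $2\gamma$ when the future is observed as well, but never beyond $\delta=1$. At $\delta=1$ the contact graph is dense and the transition is no longer all-or-nothing. The largest reliably recoverable fraction of hyperedges is then an explicit staircase in $\gamma$. It is positive exactly when $\gamma>1/(K+1)$, and it is zero if only the past is observed. The main tool is a formula, valid up to a factor bounded in probability, for the posterior odds of a true hyperedge given the entire record. The results extend to non-uniform hypergraphs with heterogeneous transition probabilities, and a simple scan attains the limits.

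**MOS subject classification:** 62M10, 05C65, 05C80

## 1 Introduction

Proximity sensors record which pairs of people are in contact, but not which groups they form. To fit their first-order autoregressive (AR(1)) hypergraph model to such data from a primary school, Zhu and Yao (2025) declare each clique of simultaneous contacts to be a hyperedge. Cencetti et al. (2021) use the same convention. A triangle of contacts, however, may be one conversation or three, and in a dense contact graph almost every triangle is an accident.

The AR(1) model itself suggests a better test. In this model, which extends the autoregressive networks of Jiang et al. (2023), a hyperedge is born, persists and dies. Its pairs therefore tend to appear together and disappear together, except where other groups hide these changes. This leads to our question: *how much of an AR(1) hypergraph can be reconstructed from the time series of its pairwise contacts?*

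The existing reconstruction theory concerns a single snapshot. Following Bresler et al. (2024), Bresler et al. (2025, Theorem 1.1) showed that a random $K$-uniform hypergraph of average degree $p^\delta$ can be almost entirely recovered from its projection if $\delta<(K-1)/(K+1)$. If $\delta>(K-1)/(K+1)$, essentially none of it can. Gong et al. (2025) treated noisy projections, and Morgan and Guo (2026) gave sufficient conditions for non-uniform hypergraphs. Bayesian and description-length methods appear in Young et al. (2021) and Zang et al. (2026).

On the dynamic side, Milewska et al. (2023) studied the local limit and giant component of a sparse graph projected from on/off groups. Kobayashi et al. (2019) tested triads for an excess of simultaneous contacts. Grouping by common onset is also an old principle in the study of perception (Bregman, 1990). We know of no earlier reconstruction threshold for a temporally dependent hypergraph.

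In this paper we give matching upper and lower bounds for the dynamic problem. The contributions are as follows.

- We find the order of the posterior odds of a true hyperedge given all the data (Theorem 1). It is determined by two small graphs: the pairs that appear at its birth and the pairs that disappear at its death.
- We find the reconstruction threshold for sparse contact graphs (Theorem 2). For uniform hypergraphs with lifetimes of order $p^\gamma$, it is
$$\delta=\min\Big\{1,\ \frac{K-1}{K+1}+\nu\gamma\Big\},\tag{1}$$
where $\nu=1$ if the past is observed and $\nu=2$ if both past and future are. The static threshold is the case $\nu=0$.
- For dense contact graphs, we find the optimal fraction of hyperedges recovered at every polynomial budget of false discoveries (Theorem 3). With an order $p^2$ of hyperedges, a positive fraction can be recovered reliably, whereas the static limit is $p^{2-2/(K+1)}$ hyperedges.

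Section 2 presents the model, the odds formula and the estimator. Section 3 derives the thresholds, and Section 4 works out an example. The proofs are in the Appendix.

## 2 Projected AR(1) Hypergraph process

### 2.1 Model

Let $\mathcal E$ be the family of subsets of $\{1,\dots,p\}$ with between $2$ and $K$ elements, where $K$ is fixed. For $\zeta\in\mathcal E$, let $\{X_\zeta^r\}_{r\in\mathbb Z}$ be independent stationary Markov chains on $\{0,1\}$ with
$$P(X_\zeta^r=1\mid X_\zeta^{r-1}=0)=\alpha_\zeta,\qquad P(X_\zeta^r=0\mid X_\zeta^{r-1}=1)=\beta_\zeta,\qquad \alpha_\zeta+\beta_\zeta\le1 .$$
This is the stationary AR(1) hypergraph of Zhu and Yao (2025). We call state 1 *on* and state 0 *off*, and write $\pi_\zeta=\alpha_\zeta/(\alpha_\zeta+\beta_\zeta)$.

**Definition 1.** The contact record on the window $W=\{-n_-,\dots,n_+\}$, $n_\pm\ge0$, is
$$\mathbf G=\{G_e^r:\ |e|=2,\ r\in W\},\qquad G_e^r=\max_{\zeta\supseteq e}X_\zeta^r .$$

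Fix $3\le k\le K$. Throughout, $\xi$ denotes a set of $k$ nodes. We wish to find those $\xi$ with $X_\xi^0=1$. Let $Z_\xi=\max_{\zeta\supseteq\xi}X_\zeta^0$ indicate that the nodes of $\xi$ are together in one group at time 0. When $k=K$, $Z_\xi=X_\xi^0$.

All parameters, including $n_\pm$, may depend on $p$, and $p\to\infty$. The symbol $\asymp$ denotes equality up to constant factors. Let $b>0$ and $a_2,\dots,a_K\in[0,1]$, and put
$$\rho_u=\sum_{j=u}^K p^{\,j-u}a_j .$$
We use the following conditions.

C1. $b\to0$, and $\beta_\zeta\asymp b$ and $\alpha_\zeta\asymp b\,a_{|\zeta|}$ uniformly in $\zeta$.

C2. $\rho_2=O(1)$ and $0<a_k\asymp\rho_k$.

C3. Either (a) $a_u\asymp\rho_u$ for $2\le u\le k$, or (b) $\rho_2\asymp1$.

Under C1, lifetimes have order $1/b$, and the expected number of hyperedges containing $u$ given nodes at one time has order $\rho_u$. The parameters may vary within constant factors, as in an AR(1) block model. Some $a_j$ may be zero, so uniform hypergraphs are included. Condition C2 keeps the contact graph from being complete, and $a_k\asymp\rho_k$ is automatic for $k=K$. Condition C3(a) says that, in order of magnitude, smaller groups are at least as numerous as larger ones, as in the school data. Condition C3(b) says that the contact graph is dense.

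### 2.2 Properties

Write $P_\xi=P(\,\cdot\mid X_\xi^0=1)$. On $\{X^0_\xi=1\}$, let $s$ be the last negative time in $W$ at which $\xi$ is off, and let $t$ be the first positive one. Put $s=-n_--1$, respectively $t=n_++1$, if there is no such time. We call $s$ and $t$ the *ends* of the run of $\xi$. An end is *observed* if it lies in $W$.

**Definition 2.** The *signature* of $\xi$ is $F_\xi=(B,D)$, where
$$B=\{e\subset\xi: G_e^s=0\},\qquad D=\{e\subset\xi:G_e^t=0\}.$$
The set belonging to an unobserved end is taken to be empty.

Thus $B$ consists of the pairs seen to appear at the birth of $\xi$, and $D$ of those seen to disappear at its death. We identify $\xi$ with $\{1,\dots,k\}$, so that signatures range over a fixed finite set. The next definition lists the ways in which a signature can arise although $Z_\xi=0$.

**Definition 3.** A *block* is a pair $(U,T)$ with $U\subseteq\xi$, $|U|\ge2$ and $T\subseteq\{-,+\}$. The elements of $T$ are its *stamps*, and the block is *proper* if $U\ne\xi$. A *decoy* for $F=(B,D)$ is a set $\mathcal C$ of blocks such that:

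1. every pair of $\xi$ lies in a proper block;
2. every pair in $B$ lies in a block stamped $-$, and every pair in $D$ lies in a block stamped $+$;
3. every block with $U=\xi$ has exactly one stamp.

With $\tau(F)=\mathbf 1(B\ne\emptyset)+\mathbf 1(D\ne\emptyset)$, put
$$w(\mathcal C)=\prod_{(U,T)\in\mathcal C}\rho_{|U|}\,b^{|T|},\qquad w^*(F)=\max_{\mathcal C}w(\mathcal C),\qquad \Lambda(F)=\frac{\rho_k\,b^{\tau(F)}}{w^*(F)} .$$

A block stands for a group that meets $\xi$ in $U$. A stamp requires that group to be born, or to die, at a prescribed step, which costs a factor $b$. The block $(\xi,\{-\})$ represents a group on all of $\xi$ that formed but dissolved before time 0. Without stamps, decoys are the clique covers used in the static analyses of Bresler et al. (2024) and Morgan and Guo (2026).

For $L\ge1$, let $\mathrm{Sync}_\xi(F,L)$ be the observable event that all of the following hold:

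- all pairs of $\xi$ are on in $\mathbf G$ at time 0;
- if $B\neq\emptyset$, some $s'\in W\cap[-L/b,0)$ has $G_e^{s'}=0$ and $G_e^{s'+1}=1$ for all $e\in B$;
- if $D\ne\emptyset$, some $t'\in W\cap(0,L/b]$ has $G_e^{t'-1}=1$ and $G_e^{t'}=0$ for all $e\in D$.

The first proposition bounds the chance of a false alarm.

**Proposition 1.** *Under C1 and C2, there is a constant $C$ such that for all $\xi$, $F$ and $L\ge1$,*
$$P\{\mathrm{Sync}_\xi(F,L),\ Z_\xi=0\}\le CL^2\pi_\xi/\Lambda(F).$$

The second shows that nothing else in the record, at any node or time, gives stronger evidence.

**Proposition 2.** *Let C1–C3 hold and let $\eta>0$. There is a constant $C_\eta$ such that, for large $p$, each $\xi$ has an event $A_\xi\subseteq\{X_\xi^0=1\}$ with $P_\xi(A_\xi)\ge1-\eta$ and*
$$P(S,\ A_\xi,\ F_\xi=F)\le C_\eta\,\Lambda(F)\,P(S,\ Z_\xi=0)$$
*for every signature $F$ and every event $S$ determined by $\mathbf G$.*

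Together they determine the order of the posterior odds $O_\xi=P(Z_\xi=1\mid\mathbf G)/P(Z_\xi=0\mid\mathbf G)$.

**Theorem 1.** *Let C1–C3 hold. Under $P_\xi$, uniformly in $\xi$ and in the window,*
$$\log O_\xi=\log\Lambda(F_\xi)+O_P(1).$$

### 2.3 Estimation

Let $\mathcal H=\{\xi:X_\xi^0=1\}$ and $M=\mathbb E|\mathcal H|$. An estimator is a family $\widehat{\mathcal H}$ of $k$-sets computed from $\mathbf G$. Its recall and its normalised number of false discoveries are
$$\mathrm{Rec}=\frac{\mathbb E|\widehat{\mathcal H}\cap\mathcal H|}{M},\qquad \mathrm{Fal}=\frac{\mathbb E|\{\xi\in\widehat{\mathcal H}:Z_\xi=0\}|}{M}.$$
We call the estimator *reliable* if $\mathrm{Fal}\to0$. For $k<K$, listing part of a larger group is not counted as an error. For $k=K$, the quantity $1-\mathrm{Rec}+\mathrm{Fal}$ is the normalised Hamming loss used by Bresler et al. (2025).

**Algorithm 1 (Synchrony scan).**

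*Input:* the record $\mathbf G$, a radius $L/b$, and a set $\mathcal A$ of signatures.

1. For each $k$-clique $\xi$ at time 0, and each step within the radius, note which of its pairs appear (before time 0) or disappear (after time 0).
2. Return those $\xi$ for which $\mathrm{Sync}_\xi(F,L)$ holds for some $F\in\mathcal A$.

The running time is $O(p^k|W|)$. Let $P^*=M^{-1}\sum_\xi\pi_\xi P_\xi$ describe a typical true hyperedge. Such a hyperedge satisfies $\mathrm{Sync}_\xi(F_\xi,L)$ whenever $|s|,t\le L/b$. Proposition 1 and the geometric tail of lifetimes therefore give
$$\mathrm{Rec}\ge P^*(F_\xi\in\mathcal A)-Ce^{-cL},\qquad \mathrm{Fal}\le CL^2\max_{F\in\mathcal A}\Lambda(F)^{-1}.\tag{2}$$
The scan uses only orders of magnitude of the parameters. The impossibility results below also apply to estimators that know every $\alpha_\zeta$ and $\beta_\zeta$.

## 3 Reconstruction thresholds

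We now assume that groups of size $k$ produce a non-vanishing share of the contacts.

C4. $\lambda:=p^{k-2}a_k$ is positive and $\lambda\asymp\rho_2$.

This holds in every $k$-uniform model. It gives $\rho_u\asymp\lambda p^{2-u}$ for $2\le u\le k$, and it implies C2 when $\lambda=O(1)$.

### 3.1 Sparse and saturated contact graphs

**Theorem 2.** *Let C1 and C4 hold. In (i) and (ii), suppose that each of $n_-b$ and $n_+b$ tends to $0$ or to $\infty$, and let $\nu\in\{0,1,2\}$ be the number that tend to $\infty$.*

*(i) If $\lambda\to0$ and $\lambda b^\nu p^{2/(k+1)}\to0$, then Algorithm 1 achieves $\mathrm{Rec}\to1$ and $\mathrm{Fal}\to0$.*

*(ii) If $\lambda\to0$ and $\lambda b^\nu p^{2/(k+1)}\to\infty$, then every estimator with $\mathrm{Fal}=O(1)$ has $\mathrm{Rec}\to0$.*

*(iii) If $\lambda\to\infty$ and $a_k\to0$, the conclusion of (ii) holds for every window.*

**Remark 1.** Taking $k=K$, $\lambda=p^{\delta-1}$ and $b=p^{-\gamma}$ gives (1). For $\nu=2$, the rule in (i) keeps a clique when all its contacts start at a common step and end at a common step, both within the radius. For triples with $\gamma=1/5$, the thresholds from a snapshot, from the past, and from the whole record are $0.5$, $0.7$ and $0.9$.

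### 3.2 Dense contact graphs

Suppose now that $\lambda\asymp1$ and $b\asymp p^{-\gamma}$ with $\gamma>0$. Then $\Lambda(F)\asymp p^{\Delta_\gamma(F)}$, where
$$\Delta_\gamma(F)=\min_{\mathcal C}\sum_{(U,T)\in\mathcal C}\big(|U|-2+\gamma|T|\big)-\big\{k-2+\gamma\tau(F)\big\}\tag{3}$$
and the minimum is over decoys for $F$. A single snapshot gives the empty signature, for which $\Delta_\gamma=2-k$. Its posterior odds are thus of the same order as the prior odds.

**Theorem 3.** *Let C1 and C4 hold with $\lambda\asymp1$ and $b\asymp p^{-\gamma}$, and let the window be arbitrary. For real $\kappa$, put*
$$R_p(\kappa)=P^*\{\Delta_\gamma(F_\xi)>-\kappa\}.$$
*Algorithm 1 achieves $\mathrm{Fal}=o(p^\kappa)$ and $\mathrm{Rec}\ge R_p(\kappa)-o(1)$. Every estimator with $\mathrm{Fal}=o(p^\kappa)$ has $\mathrm{Rec}\le R_p(\kappa)+o(1)$.*

In particular, the optimal reliable recall is $R_p(0)+o(1)$. The next proposition identifies the signatures that contribute to it. Write $V(B)$ for the set of nodes met by the pairs in $B$.

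**Proposition 3.** *Let $F=(B,D)$.*

*(i) If $B$ or $D$ is empty, then $\Delta_\gamma(F)\le0$ for all $\gamma$.*

*(ii) If $\gamma\le1/(k+1)$, then $\Delta_\gamma(F)\le0$. If $\gamma>1/(k+1)$ and both $B$ and $D$ are complete, then $\Delta_\gamma(F)>0$.*

*(iii) The set $\{\gamma:\Delta_\gamma(F)>0\}$ is nonempty if and only if*
$$V(B)\cup V(D)=\xi\quad\text{and}\quad|V(B)\cap V(D)|\ge3.\tag{4}$$
*In that case it equals $(\gamma_F,\infty)$ for a rational $\gamma_F\in[1/(k+1),2]$.*

*(iv) For $k=3$,*
$$\Delta_\gamma(F)=\min\{\gamma(|B|-1)_+,1\}+\min\{\gamma(|D|-1)_+,1\}-1 .$$

**Remark 2.** (i) When $n_+=0$, every reliable estimator has vanishing recall, however slow the dynamics and however long the past. A group that is known to have formed may have dissolved unseen beneath other groups.

(ii) When $n_\pm b\to\infty$, the optimal reliable recall stays away from zero exactly when $\gamma>1/(k+1)$, and it always stays away from one. Indeed, with probability bounded below, no other hyperedge covers any pair of $\xi$ at either end. Also with probability bounded below, all its pairs are covered at time $s$.

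**Remark 3.** The results assume exact time stamps and lifetimes of a common order. We do not treat the critical case $\lambda b^\nu\asymp p^{-2/(k+1)}$ of Theorem 2, or recovery with no errors at all. Sparse uniform hypergraphs are covered by Theorem 2 but not by Theorem 1.

## 4 Illustration

For homogeneous parameters, the limit of $R_p(\kappa)$ can be computed explicitly.

**Proposition 4.** *In the setting of Theorem 3, let $n_\pm b\to\infty$, $\beta_\zeta=b$ and $\pi_\zeta=\pi_{|\zeta|}$. Suppose that $\pi_2\to\pi\in[0,1)$ and $\sum_{j\ge3}\binom{p-2}{j-2}\pi_j\to\mu$. Then $F_\xi$ converges to the following law. Draw $\ell$ with density $\ell e^{-\ell}$ on $(0,\infty)$. Given $\ell$, the pairs of $\xi$ are independent. Each lies in $B$ with probability $\phi$, in $D$ with probability $\phi$, and in both with probability $\psi$, where*
$$\phi=(1-\pi)e^{-\mu},\qquad \psi=\phi\,\big\{1-\pi+\pi e^{-\ell/(1-\pi)}\big\}\,e^{-\mu(1-e^{-\ell})} .$$

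Every signature has positive probability under this law. The limiting reliable recall is therefore a staircase in $\gamma$, with a jump at each $\gamma_F$. Table 1 gives it for triples. The last column is the 3-uniform model in which half of all pairs are in contact at any time, so that $\pi=0$ and $\mu=\log2$. It is evaluated from
$$\mathbb E\psi^j=4^{-j}\sum_{i\ge0}\frac{(j\log2)^i}{i!\,(i+1)^2}.$$

*Table 1. Optimal reliable recall for $k=3$ in a dense contact graph.*

| Lifetime exponent | Increase over the previous row | Total recall at density $1/2$ |
|---|---|---|
| $\gamma\le1/4$ | – | $0$ |
| $1/4<\gamma\le1/3$ | $\mathbb E\psi^3$ | $0.030$ |
| $1/3<\gamma\le1/2$ | $6\,\mathbb E\{\psi^2(\phi-\psi)\}$ | $0.131$ |
| $\gamma>1/2$ | $3\,\mathbb E\{\psi^2(1-2\phi+\psi)\}+6\,\mathbb E\{\psi(\phi-\psi)^2\}$ | $0.291$ |

In this example, promoting every triangle to a hyperedge produces order $p$ false groups for each true one. When $\gamma>1/2$, the scan finds 29% of the groups with a vanishing proportion of errors, and no reliable method finds asymptotically more.

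## Appendix

Positive constants $c$ and $C$ may change from line to line. They never depend on $p$, $\xi$ or the window, and $p$ is taken large. Put $m=\binom k2$, and call $\zeta\cap\xi$ the *trace* of $\zeta$.

By C1, $\pi_\zeta\asymp a_{|\zeta|}$ and $1-\pi_\zeta\ge c$. Each chain is reversible and satisfies
$$P(X_\zeta^r=1\mid X_\zeta^0=0)=\pi_\zeta\{1-(1-\alpha_\zeta-\beta_\zeta)^{|r|}\}\le\pi_\zeta.\tag{5}$$
We also have
$$\sum_{\zeta\supseteq U}a_{|\zeta|}\le\rho_{|U|},\qquad P_\xi\{\max(|s|,t)>L/b\}\le Ce^{-cL}.\tag{6}$$
Under C2, $\rho_u\le Cp^{2-u}$. Deleting blocks or stamps therefore lowers a weight by at most a constant factor.

### A.1 Proof of Proposition 1

There are at most $(L/b)^{\tau(F)}$ choices of the times $s',t'$ that the event requires. Fix one. On the event, we can choose witnesses as follows:

- for each pair of $\xi$, a hyperedge containing it that is on at time 0;
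- for each pair in $B$, a hyperedge containing it that switches on between $s'$ and $s'+1$;
- for each pair in $D$, a hyperedge containing it that switches off between $t'-1$ and $t'$.

For each distinct witness $\zeta$, record its trace $U$ and the set $T\subseteq\{-,+\}$ of switches required of it. By the Markov property, $\zeta$ meets its requirements with probability at most $Ca_{|\zeta|}b^{|T|}$. By (6), these bounds sum to at most $C\rho_{|U|}b^{|T|}$ over all $\zeta$ with trace $U$.

Since $Z_\xi=0$, a witness with trace $\xi$ is off at time 0. It is therefore not of the first kind, and $T\neq\emptyset$. If it has $T=\{-,+\}$, it must switch on again after time 0. By (5), its probability is then at most $C(a_{|\zeta|}b)^2$, and these bounds sum to at most $C(\rho_kb)^2$. We record such a witness as the two blocks $(\xi,\{-\})$ and $(\xi,\{+\})$.

After repetitions are deleted, the recorded blocks form a decoy. There are boundedly many ways to group the at most $3m$ requirements by witness and to assign traces. Distinct witnesses are independent. A union bound gives
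$$P\{\mathrm{Sync}_\xi(F,L),\,Z_\xi=0\}\le C(L/b)^{\tau(F)}w^*(F)\le CL^2\rho_k/\Lambda(F).$$
Finally, $\rho_k\asymp\pi_\xi$. ∎

### A.2 Proof of Proposition 2

We replace the run of $\xi$ by a decoy without changing the record. Any extra pairs of the substitute groups are hidden beneath other groups, as in the ambiguous configurations of Bresler et al. (2024).

Fix $L\ge1$, $\epsilon\in(0,1)$ and $N\ge1$. Put $h=\lfloor\epsilon/b\rfloor$ and $J=W\cap[-L/b,L/b]$.

Call a hyperedge *near* if its trace has at least two nodes, and *far* otherwise. A near hyperedge is *masked* if each of its pairs not contained in $\xi$ lies in a far hyperedge that is on throughout $J$. Subsets of $\xi$ are masked vacuously. For $U\subsetneq\xi$ with $|U|\ge2$, let $\mathcal M_U$ be the set of masked hyperedges with trace $U$. Call $\xi$ and the members of all the $\mathcal M_U$ *free*. The far chains determine which hyperedges are free.

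**Lemma 1.** *There is $c_L>0$ such that, with probability tending to one, $\sum_{\zeta\in\mathcal M_U}a_{|\zeta|}\ge c_L\rho_{|U|}$ for all such $U$.*

*Proof.* Under C3(a), it suffices that $U\in\mathcal M_U$.

Assume C3(b), and let $u=|U|$. Choose $j\ge u$ with $p^{j-u}a_j\ge\rho_u/K$. If $j=u$, we are again done. Otherwise consider the $\asymp p^{j-u}$ hyperedges $U\cup Y$, where $|Y|=j-u$ and $Y\cap\xi=\emptyset$.

Since $\rho_2\asymp1$, some size $i$ has $p^{i-2}a_i\ge c$. A pair not contained in $\xi$ lies in at least $cp^{i-2}$ far hyperedges of size $i$. Each of these is on throughout $J$ with probability at least $ce^{-CL}a_i$. So one of them is on throughout $J$ with probability bounded below.

These events are increasing functions of independent indicators. By the inequality of Harris (1960), the probability of their intersection is at least the product of their probabilities. Hence $U\cup Y$ is masked with probability at least some $c'_L>0$.

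If $Y$ and $Y'$ are disjoint, a far hyperedge relevant to both masking events contains at least three nodes of $U\cup Y\cup Y'$. The probability that any such hyperedge is on at time 0 is $O(\rho_3)=O(1/p)$. The two events therefore have covariance $O(1/p)$. Only a fraction $O(1/p)$ of the pairs $(Y,Y')$ intersect. By Chebyshev's inequality, at least a fraction $c'_L/2$ of the sets $U\cup Y$ are masked with probability tending to one. ∎

**Step 1: the event $A_\xi$.** Let $A_\xi$ be the event that $X_\xi^0=1$ and the following hold.

(a) $|s|,t\le L/b$, and each observed end is more than $2h$ steps from 0.

(b) No strict superset of $\xi$ is on at time 0, and the conclusion of Lemma 1 holds.

(c) If $s$ is observed, every near hyperedge other than $\xi$ is constant on $[s,s+h]$. If $t$ is observed, the same holds on $[t-h,t]$.

(d) The processes $G_e$, $e\subset\xi$, switch at most $N$ times in total within $J$.

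Under $P_\xi$, (a) fails with probability at most $Ce^{-cL}+C\epsilon$. Condition (b) fails with probability $O(\rho_k)+o(1)=o(1)$.

The other chains are independent of $X_\xi$, and the near ones make at most $C\rho_2b\le Cb$ switches per step on average. The chain $X_\xi$ also switches with probability at most $Cb$ per step. So (c) fails with probability at most $C\epsilon$, and (d) with probability at most $CL/N$.

Choose $L$, $\epsilon$ and $N$ so that $P_\xi(A_\xi)\ge1-\eta$. For the rest of this proof, constants may depend on these choices.

**Step 2: conditioning.** Fix $F$, and fix values $(s,t)$ that satisfy (a) and are compatible with $F$. Let $\nu(s,t)$ be the number of observed ends, and let $I=\{s+1,\dots,t-1\}\subseteq J$.

Let $\mathcal F$ be generated by the entire paths of the non-free chains and by the values of the free chains on $W\setminus I$. Given $\mathcal F$, the free chains on $I$ are independent, and each is conditioned only on its values at the observed ends.

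Let $\Omega\in\mathcal F$ be the event that:

- (b) holds, and (c) holds for the non-free hyperedges;
- $\xi$ is off at the observed ends;
- the pairs of $\xi$ that are off in $\mathbf G$ at the observed ends are those specified by $F$.

Define
$$R=\{X_\xi^r=1\text{ for all }r\in I\},\qquad R'=\{X_\xi^0=0,\ G_e^r=1\text{ for all }e\subset\xi,\ r\in I\}.$$

On $R\cup R'$, the record equals one and the same $\mathcal F$-measurable array $\mathbf G^*$. To see this, note first that $\mathcal F$ determines the record outside $I$. During $I$, the pairs inside $\xi$ are on. Any other pair either lies in no free hyperedge, or is kept on throughout $J$ by a far hyperedge.

Moreover $Z_\xi=0$ on $\Omega\cap R'$. We claim that, on $\Omega$,
$$P(R\mid\mathcal F)\le C\rho_kb^{\nu(s,t)},\qquad P(R'\mid\mathcal F)\ge c\,w^*(F).\tag{7}$$

**Step 3: probabilities of single paths.** The interval $[s,t]\cap W$ has at most $2L/b$ steps. The steps without a switch therefore contribute a factor between $c$ and 1 to the probability of any path on it. So a path of $\zeta$ with a single run of ones and $i\in\{0,1,2\}$ switches has stationary probability $\asymp a_{|\zeta|}b^i$.

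The chain $X_\xi$ is off at its observed ends with probability at least $1-2\pi_\xi\ge1/2$. This proves the first bound in (7).

For an observed end, define its *layer* to be $(s,s+h]$ or $[t-h,t)$, respectively. Call the rest of $I$ the *core*. Identify the stamps $-$ and $+$ with the ends $s$ and $t$. For a set $T$ of observed ends, let $Q_\zeta(T)$ be the event that $\zeta$ is on:

- throughout the core;
- throughout the layer of each end in $T$;
- throughout the layer of each observed end at which $\zeta$ is on.

**Lemma 2.** *For free $\zeta\ne\xi$, $P\{Q_\zeta(T)\mid\mathcal F\}\ge c\,a_{|\zeta|}b^{|T|}$. If $\zeta$ is on at an observed end, then also $P\{Q_\zeta(\emptyset)\mid\mathcal F\}\ge c$.*

*Proof.* Count the single-run paths in $Q_\zeta(T)$ with the given end values. One switch is needed near each observed end at which $\zeta$ is off. It has one admissible position if that end is in $T$, and at least $h\ge c/b$ positions otherwise. These paths therefore have total stationary probability at least $c\,a_{|\zeta|}b^{|T|}$.

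Now divide by the probability of the end values. This is at most 1, and it is at most $\pi_\zeta\le Ca_{|\zeta|}$ if one of the values is 1. ∎

**Step 4: realising a decoy.** Take a decoy of maximal weight. If $B=\emptyset$, delete the block $(\xi,\{-\})$ and all stamps $-$. Do likewise for $+$ if $D=\emptyset$. Then merge proper blocks with the same $U$, taking the union of their stamps. The result is a decoy $\mathcal C$ with $w(\mathcal C)\ge c\,w^*(F)$, and all its stamps refer to observed ends.

Work on $\Omega$. For each observed end, and each pair of $\xi$ that is on in $\mathbf G$ there, select a hyperedge that contains the pair and is on at that end. Call it a *holder*. The selection is $\mathcal F$-measurable, there are at most $2m$ holders, and $\xi$ is not one of them. Impose three requirements.

1. *Each free holder $\zeta$ satisfies $Q_\zeta(\emptyset)$.* By Lemma 2, this has probability at least $c$. Conditioning on it keeps the chains independent. It also preserves the bounds of Lemma 2, because $Q_\zeta(T)\subseteq Q_\zeta(\emptyset)$.

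2. *For each proper block $(U,T)\in\mathcal C$, some $\zeta\in\mathcal M_U$ satisfies $Q_\zeta(T)$.* By (b) and Lemma 2, this has probability at least
$$1-\exp(-c\rho_{|U|}b^{|T|})\ge c'\rho_{|U|}b^{|T|}.$$
Different blocks use disjoint sets of chains.

3. *The hyperedge $\xi$ is off at time 0, and is on throughout the layer of each end $\sigma$ with $(\xi,\{\sigma\})\in\mathcal C$.* Use the paths that are off except for one run adjoining each such end, of length between $h$ and $2h$. By (a), these runs avoid time 0. Each run contributes a factor at least $c\,h\,\alpha_\xi\beta_\xi\ge c'\rho_kb$.

The three requirements hold together with conditional probability at least $c\,w(\mathcal C)$.

They also imply $R'$. In the core, every pair of $\xi$ is covered, by property 1 of a decoy. In a layer, a pair that is off at the adjacent end is covered, by property 2. A pair that is on at that end is covered by its holder. A free holder stays on by requirement 1, and any other holder stays on by (c). This proves (7).

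**Step 5: summing over the ends.** The event $A_\xi\cap\{F_\xi=F,\text{ ends }(s,t)\}$ is contained in $\Omega\cap R$. For any record $g$, (7) gives
$$\begin{aligned}P\{\mathbf G=g,\,A_\xi,\,F_\xi=F,\text{ ends }(s,t)\}&\le P(\mathbf G^*=g,\,\Omega,\,R)\\&\le \frac{C\rho_kb^{\nu(s,t)}}{w^*(F)}\,P(\mathbf G^*=g,\,\Omega,\,R')\\&\le C\Lambda(F)\,b^{\nu(s,t)-\tau(F)}\,P(\mathbf G=g,\,Z_\xi=0).\end{aligned}$$

We may assume that $g$ satisfies (d). The factor $b^{\nu(s,t)-\tau(F)}$ is a product of one factor for each end.

If $B\ne\emptyset$, then $s$ is one of at most $N$ switching times of $g$, and its factor is 1. If $B=\emptyset$, then $s$ is either unobserved, with factor 1, or one of at most $L/b$ observed times, with factor $b$. The same holds for $t$.

Hence the factors sum to at most $(N+L+1)^2$ over all $(s,t)$. Summing over the records $g$ in $S$ completes the proof. ∎

### A.3 Proof of Theorem 1

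Fix $F$ and $x>1$. First let $S=\mathrm{Sync}_\xi(F,L)\cap\{O_\xi<\Lambda(F)/x\}$. The definition of $O_\xi$ and Proposition 1 give
$$P(S,\,X_\xi^0=1)\le P(S,\,Z_\xi=1)\le\frac{\Lambda(F)}x\,P(S,\,Z_\xi=0)\le\frac{CL^2\pi_\xi}x .$$
Summing over $F$ and using (6),
$$P_\xi\{O_\xi<\Lambda(F_\xi)/x\}\le Ce^{-cL}+CL^2/x .$$

Next let $S=\{O_\xi>x\Lambda(F)\}$. Then
$$P(S,\,Z_\xi=0)\le \frac{P(Z_\xi=1)}{x\Lambda(F)}\le \frac{C\pi_\xi}{x\Lambda(F)}.$$
Proposition 2 and a sum over $F$ yield
$$P_\xi\{O_\xi>x\Lambda(F_\xi)\}\le\eta+CC_\eta/x .$$
Both bounds can be made arbitrarily small by choosing $L$ and $\eta$ first, and then $x$. ∎

### A.4 Proof of Theorem 2

Put $\theta=p^{-2/(k+1)}$ and $q=\lambda b^\nu$. Since $\binom u2-1=(u-2)(u+1)/2$,
$$p^{2-u}\le\theta^{\binom u2-1}\quad(2\le u\le k),\qquad\text{with equality at }u=k.\tag{8}$$
Let $F_\nu$ denote a signature that is complete on $\nu$ sides and empty on the others.

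**Lemma 3.** *Let C1 and C4 hold with $\lambda=O(1)$, and suppose that $x=q/\theta\le1$. Then*
$$\Lambda(F_\nu)^{-1}\le C\{x+p^{-1}+\lambda\mathbf 1(\nu=1)\}.$$

*Proof.* Let $f(U)=qp^{2-|U|}$. The numerator of $\Lambda(F_\nu)$ is $\asymp f(\xi)$. By (8), $f(U)\le x\theta^{\binom{|U|}2}$, with equality for $U=\xi$. A cover of the pairs of $\xi$ by proper subsets has at least two members, so it satisfies
$$\prod_U f(U)\le x^2\theta^m=xf(\xi).\tag{9}$$
Let $\mathcal C$ be a decoy.

If $\nu=0$, apply (9) to the proper blocks.

If $\nu=1$, say that $B$ is complete. When $(\xi,\{-\})\notin\mathcal C$, apply (9) to the blocks stamped $-$. Otherwise, that block and any one proper block give $w(\mathcal C)\le C\lambda f(\xi)$.

If $\nu=2$, a block with two stamps has weight $\asymp f(U)$, and we assign $f(U)^{1/2}$ to each stamp. A block with one stamp has weight $\asymp\{\lambda p^{2-|U|}f(U)\}^{1/2}$, which we assign to that stamp. This is at most $Cf(U)^{1/2}$, and it is at most $C\{f(\xi)/p\}^{1/2}$ when $U=\xi$.

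For each sign, the blocks bearing it either include $\xi$ or form a cover by proper subsets. By (9), each sign therefore contributes at most $C\{(x+p^{-1})f(\xi)\}^{1/2}$ to $w(\mathcal C)$. ∎

The next lemma is a quantitative form of the static impossibility theorem of Bresler et al. (2025), allowing unequal probabilities. Its starting point is the entropy comparison in their Lemma 2.6.

**Lemma 4.** *Let $\theta\le q\le1/2$, $\varpi=qp^{2-k}$ and $d=q^m/\varpi=(q/\theta)^{m-1}$. Let $H$ contain the $k$-sets $\xi$ independently with probabilities $\varpi_\xi\le C\varpi$, and let $\Gamma$ be its projection. For every estimator $\widehat H$ based on $\Gamma$ and every $\eta>1/d$,*
$$\mathbb E|\widehat H\cap H|\le\eta\,\mathbb E|\widehat H|+\frac{C'p^k\varpi}{\log(\eta d)} .$$

*Proof.* Let $\sigma=\sum_\xi\varpi_\xi\le Cp^k\varpi$ and $r_\xi=P(\xi\in H\mid\Gamma)$. Write $\mathrm{Ent}$ for Shannon entropy. Bounding $\mathrm{Ent}(\Gamma)$ by the cross-entropy against independent Bernoulli$(q)$ edges gives
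$$\mathrm{Ent}(\Gamma)\le m\sigma\log(1/q)+p^2q .$$
Also $\mathrm{Ent}(H)\ge\sigma\log\{1/(C\varpi)\}$ and $p^2q=p^k\varpi$. Since $\Gamma$ is a function of $H$,
$$\sigma\log d-Cp^k\varpi\le\mathrm{Ent}(H\mid\Gamma)\le\sum_\xi\mathbb E\{r_\xi\log(1/r_\xi)+r_\xi\}.$$
As $\sum_\xi\mathbb Er_\xi=\sigma$, it follows that
$$\sum_\xi\mathbb E\{r_\xi\log(d\,r_\xi)\}\le Cp^k\varpi .$$

If $\xi$ is a clique of $\Gamma$, the traces of the members of $H$ cover its pairs. Distinct traces occur independently. By (8), a trace $U$ occurs with probability at most $Cqp^{2-|U|}\le Cq^{\binom{|U|}2}$. So $\xi$ is a clique with probability at most $Cq^m=Cd\varpi$.

Now $r\log(dr)\ge-1/d$ for $r\ge0$, and $r_\xi=0$ unless $\xi$ is a clique. Hence
$$\log(\eta d)\,r_\xi\mathbf 1(r_\xi>\eta)\le r_\xi\log(d\,r_\xi)+d^{-1}\mathbf 1(\xi\text{ is a clique}).$$
Taking expectations and summing gives $\sum_\xi\mathbb E\{r_\xi\mathbf 1(r_\xi>\eta)\}\le C'p^k\varpi/\log(\eta d)$. The lemma follows because $\mathbb E|\widehat H\cap H|=\mathbb E\sum_{\xi\in\widehat H}r_\xi$. ∎

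**Proof of (i).** With $P_\xi$-probability tending to one, the observed ends are exactly those on the sides where $n_\pm b\to\infty$. Another hyperedge covers a pair of $\xi$ at an observed end with probability $O(\lambda)=o(1)$. Thus $P^*(F_\xi=F_\nu)\to1$.

By Lemma 3, $\Lambda(F_\nu)\to\infty$. Apply (2) with $\mathcal A=\{F_\nu\}$ and $L\to\infty$ sufficiently slowly.

**Preparation for (ii) and (iii).** If $\mathrm{Fal}=O(1)$, then
$$\mathbb E|\widehat{\mathcal H}|\le M\,\mathrm{Fal}+\sum_\xi P(Z_\xi=1)=O(M).$$
Fix $L$ and ends $(s,t)$ with $|s|,t\le L/b$. Given a path $y$ of $X_\xi$ on $W$ with these ends, let $\tilde y$ be obtained by setting its run through time 0 to zero. This map is injective for fixed $(s,t)$. Since $\pi_\xi\to0$ and $\alpha_\xi(t-s)\to0$, comparing transition probabilities gives
$$P(X_\xi=y)\le Ca_kb^{\nu(s,t)}\,P(X_\xi=\tilde y),\tag{10}$$
where $\nu(s,t)$ is again the number of observed ends.

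**Proof of (ii).** For a clique $\xi$ at time 0, define its *apparent ends* in the same way as $s$ and $t$, but using $\min_{e\subset\xi}G_e$ in place of $X_\xi$. Let $\widehat H_{s,t}$ consist of the members of $\widehat{\mathcal H}$ with apparent ends $(s,t)$. These sets are disjoint and determined by $\mathbf G$.

As in (i), with $P_\xi$-probability at least $1-Ce^{-cL}-o(1)$, the apparent ends equal the true ends, $\nu(s,t)=\nu$, and $|s|,t\le L/b$. There are at most $2(L/b)^\nu$ such pairs $(s,t)$.

Fix one, and let $H_{s,t}$ consist of the members of $\mathcal H$ with true ends $(s,t)$. Let $\tilde X$ be the whole process on $W$ with these runs set to zero. Given $\tilde X$, the events $\{\xi\in H_{s,t}\}$ are independent. By (10), their probabilities are at most $Ca_kb^\nu=C\varpi$.

The record $\mathbf G$ is determined by $\tilde X$ and the projection of $H_{s,t}$. We may therefore apply Lemma 4 to $\widehat H_{s,t}$, conditionally on $\tilde X$. Summing over $(s,t)$ and using $M\asymp p^ka_k$ gives
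$$\mathrm{Rec}\le Ce^{-cL}+o(1)+\eta\,\frac{\mathbb E|\widehat{\mathcal H}|}M+\frac{CL^2}{\log(\eta d)} .$$
Here $d\to\infty$. Let $p\to\infty$, and then $\eta\to0$ and $L\to\infty$.

**Proof of (iii).** Each pair of $\xi$ lies in $\asymp p^{k-2}$ other $k$-sets. Each of these is on throughout $[-L/b,L/b]$ with probability at least $c_La_k$. So, with probability at least $1-me^{-c'_L\lambda}\to1$, other hyperedges cover all pairs of $\xi$ throughout that interval.

On this event, which is independent of $X_\xi$, erasing the run leaves $\mathbf G$ unchanged. Since $\sum_{s,t}b^{\nu(s,t)}\le(L+1)^2$, (10) gives
$$\mathrm{Rec}\le Ce^{-cL}+o(1)+C(L+1)^2a_k\,\frac{\mathbb E|\widehat{\mathcal H}|}M .$$
Let $p\to\infty$, and then $L\to\infty$. ∎

### A.5 Proof of Theorem 3

Conditions C2 and C3(b) hold. For achievability, use (2) with $L=\log p$ and $\mathcal A=\{F:\Delta_\gamma(F)>-\kappa\}$. There are finitely many signatures, so $\mathrm{Fal}\le Cp^{\kappa-c}\log^2p$.

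For the converse, every $F\notin\mathcal A$ has $\Lambda(F)\le Cp^{-\kappa}$. Apply Proposition 2 with $S=\{\xi\in\widehat{\mathcal H}\}$, and sum over $\xi$ and over $F\notin\mathcal A$. This gives
$$\mathrm{Rec}\le R_p(\kappa)+\eta+CC_\eta\,p^{-\kappa}\,\mathrm{Fal}.$$
The last term tends to zero, and $\eta$ is arbitrary. ∎

### A.6 Proof of Proposition 3

Call the sum in (3) the *cost* of a set of blocks. Unstamped pairs cost nothing, so property 1 of a decoy can always be met for free. We leave such pairs implicit.

(i) If only $B$ is nonempty, the block $(\xi,\{-\})$ has cost $k-2+\gamma$. The case where only $D$ is nonempty is symmetric. If both are empty, the minimal cost is zero.

(ii) Using only pairs as blocks gives
$$\Delta_\gamma(F)\le\gamma\{|B|+|D|-\tau(F)\}-(k-2)\le(k-2)\{\gamma(k+1)-1\},$$
because $2m-2=(k-2)(k+1)$. If $\gamma>1/(k+1)$, Lemma 3 with $\nu=2$ gives $\Lambda(F_2)\to\infty$, and so $\Delta_\gamma(F_2)>0$.

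(iii) Suppose that (4) fails. By (i), we may assume that $B$ and $D$ are nonempty. If $V(B)\cup V(D)\ne\xi$, use that set as one block with both stamps. Otherwise $|V(B)\cap V(D)|\le2$, and we use $(V(B),\{-\})$ and $(V(D),\{+\})$. In both cases the cost is at most $k-2+2\gamma$, so $\Delta_\gamma(F)\le0$.

Now suppose that (4) holds and $\gamma>2$. Take any decoy and discard its unstamped blocks. Repeatedly replace two blocks sharing a stamp by $(U\cup U',T\cup T')$, ignoring property 3. Each merger changes the cost by at most $2-\gamma<0$. The process ends in one of two ways.

- Two blocks remain, containing $V(B)$ and $V(D)$ respectively. Their cost is at least $|V(B)|+|V(D)|-4+2\gamma\ge k-1+2\gamma$.
- Only $(\xi,\{-,+\})$ remains, with cost $k-2+2\gamma$. By property 3, at least one merger has occurred.

In either case the original cost exceeds $k-2+2\gamma$, so $\Delta_\gamma(F)>0$.

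Every decoy has at least $\tau(F)$ stamps. Hence $\Delta_\gamma(F)$ is a minimum of finitely many nondecreasing affine functions of $\gamma$ with integer coefficients. Together with (ii), this gives the statement about $\gamma_F$.

(iv) For $k=3$, proper blocks are pairs, so the cost splits between the two signs. Covering a nonempty $B$ costs $\gamma|B|$ with pairs, or $1+\gamma$ with the block $(\xi,\{-\})$. The same holds for $D$. Substituting the two minima in (3) gives the formula. ∎

### A.7 Proof of Proposition 4

Under $P_\xi$, the variables $b|s|$ and $bt$ converge to independent standard exponentials. Thus $b(t-s)$ converges in law to $\ell$, and both ends are observed with probability tending to one.

Condition on $(s,t)$. With probability $1-O(\rho_3)=1-O(1/p)$, every hyperedge other than $\xi$ whose trace has at least three nodes is off at both ends. The remaining near hyperedges fall into disjoint, independent families, one for each pair of $\xi$.

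Since $\alpha_\zeta+\beta_\zeta=b/(1-\pi_\zeta)$, equation (5) gives
$$P(X_\zeta^s=X_\zeta^t=0)=(1-\pi_\zeta)\Big\{1-\pi_\zeta+\pi_\zeta\Big(1-\frac b{1-\pi_\zeta}\Big)^{t-s}\Big\}.$$
Multiply over one family. The pair itself contributes the limit $(1-\pi)\{1-\pi+\pi e^{-\ell/(1-\pi)}\}$, and the larger hyperedges contribute $\exp\{-\mu(2-e^{-\ell})\}$. The product is $\psi$. The same calculation at a single end gives $\phi$. ∎
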